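\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}

\title{Optimal large and moderate deviations for recursive kernel density estimators with data-driven stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slaoui (2013) showed that the recursive kernel density estimator with the variance-minimizing stepsize has the rate functions of Rosenblatt's estimator. We ask how far these rate functions can be improved when the stepsize is any $[0,1]$-valued function of the past observations that gives a consistent estimator. We work with a nonnegative compactly supported Lipschitz kernel, a decreasing regularly varying bandwidth, a smooth density, and moderate scales that exceed the bias and the standard deviation by a power of $n$. For the uniform error on an open set $U$, we prove that no such stepsize improves the moderate deviations exponent, and that none improves the large deviations exponent if $U$ has probability one. The latter can be improved if $U$ is bounded and its closure has probability less than one. At a single point $x$, stepsizes bounded by $o(h_n^d)$ give no improvement of the large deviations exponent, and this order is sharp. Without a bound on the stepsize, the best exponent at any given level $0<\delta<f(x)$ is exactly $f(x)\,\mathrm{Leb}\{K>0\}$.
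\end{abstract}

\noindent\textit{Mathematics Subject Classification}: 62G07, 62L20, 60F10.\\
\textbf{Key Words:} Density estimation; Stochastic approximation; Adaptive stepsizes; Large and moderate deviations; Lower bounds.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random vectors of $\R^d$ with common density $f$. Given a kernel $K$, a bandwidth $(h_n)$ and a stepsize $(\g_n)$, Mokkadem et al. (2009) estimate $f$ by
\begin{equation}\label{algo}
f_n(x)=(1-\g_n)f_{n-1}(x)+\g_nZ_n(x),\qquad Z_n(x)=h_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big).
\end{equation}
Within their class of deterministic stepsizes, the asymptotic variance is smallest for
\[
\g_n^*=h_n^d/H_n,\qquad H_n=\sum_{k=1}^nh_k^d .
\]
This choice gives the estimator $f_n^*=H_n^{-1}\sum_{k\le n}h_k^dZ_k$ of Deheuvels (1973).

Deviations of Rosenblatt's nonrecursive estimator were studied by Louani (1998), Gao (2003) and Mokkadem et al. (2005). For (\ref{algo}), Mokkadem et al. (2006) treated $\g_n=1/n$. Slaoui (2013) treated other deterministic stepsizes and found that $f_n^*$ has the same rate functions as Rosenblatt's estimator. To describe them, let $v_n\equiv1$ (large deviations) or $v_n\to\infty$ (moderate deviations), put $\nu_n=H_n/v_n^2$, and set
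\[
\Lambda_\theta(s)=\begin{cases}\theta\int(e^{sK}-1-sK)&\text{if }v_n\equiv1,\\[2pt] \theta s^2\int K^2/2&\text{if }v_n\to\infty,\end{cases}
\qquad J_\theta(t)=\sup_{s\in\R}\{st-\Lambda_\theta(s)\}.
\]
Write $\|g\|_U=\sup_U|g|$. For $K\ge0$ and a bounded set $U$, possibly a single point, the result reads
\begin{equation}\label{known}
\lim_{n\to\infty}\nu_n^{-1}\log\PP\big[v_n\|f_n^*-f\|_U\ge\delta\big]=-J_\theta(\delta),\qquad\theta=\|f\|_U .
\end{equation}

The rate function depends on the stepsize, and the purpose of this paper is to find out how much the choice of the stepsize can improve (\ref{known}), for given $K$ and $(h_n)$. Stepsizes chosen from the data have been used in stochastic approximation since Kesten (1958), so we allow $\g_n$ to be any function of $X_1,\dots,X_{n-1}$ with values in $[0,1]$. Such a rule can compare $f_n$ with a much better estimator, stop when $f_n$ is accurate, and start afresh when it is not. We only require that it be consistent. The assumptions on $K$, $(h_n)$, $f$ and $(v_n)$ are (A1)--(A4) below.

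Our first aim is to study a single point $x$. There is no gain if the stepsizes are small; for large deviations it suffices that they be bounded by $o(h_n^d)$. There is a gain, at small levels $\delta$, as soon as stepsizes of order $h_n^d$ are allowed. With larger stepsizes, the best large deviations exponent at a given level $\delta<f(x)$ is $f(x)\,\mathrm{Leb}\{K>0\}$. It does not depend on $\delta$, whereas $J_{f(x)}(\delta)=O(\delta^2)$.

Our second and main aim is to show that this gain disappears for the uniform error. Without any restriction on the size of the steps, the exponent in (\ref{known}) is optimal for moderate deviations on every open set $U$, and for large deviations on every open set of probability one. The reason is that one stepsize serves all points: steps large enough to repair an error at one place create an error elsewhere. We also show by an example that the condition $\PP[X_1\in U]=1$ cannot be dropped.

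To our knowledge, the earlier deviations principles for (\ref{algo}) all concern deterministic stepsizes. The same is true of those of Bajovi\'c et al. (2022) and Hult et al. (2025) for other stochastic approximation algorithms. Li et al. (2017) treat the choice of the stepsize as a control problem for the expected loss. The closest optimality result is that of van Parys (2026), who finds the best failure exponent of stochastic subgradient methods over a class of convex functions. His bound, like the classical one of Bahadur (1960), is information-theoretic. Ours cannot be, since a kernel estimator with a larger bandwidth has a larger speed than $f_n^*$. We use consistency in Bahadur's way, but only to start the recursion from a bad position. We then keep it in a bad position by a change of measure in the style of Doob's $h$-transform, which follows the error from place to place.

\section{Assumptions and main results}

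As in Mokkadem et al. (2009), a positive sequence $(h_n)$ belongs to $\mathcal{GS}(-a)$ if $n(1-h_{n-1}/h_n)\to-a$; it is then regularly varying with index $-a$. Let $\mathcal D$ be the set of bounded $C^2$ densities with bounded second derivatives. The following assumptions hold throughout.
\begin{description}
\item[(A1)] $K$ is nonnegative, Lipschitz and compactly supported, with $K(0)>0$, $\int K=1$ and $\int zK(z)dz=0$.
\item[(A2)] $(h_n)$ is nonincreasing and belongs to $\mathcal{GS}(-a)$, with $0<a<1/d$.
\item[(A3)] $f\in\mathcal D$, and $f_0$ is a fixed nonnegative bounded Lipschitz function.
\item[(A4)] Either $v_n\equiv1$ or $v_n\to\infty$, and $v_nh_n^2+\nu_n^{-1}=O(n^{-b})$ for some $b>0$.
\end{description}
We have $H_n\sim nh_n^d/(1-ad)$, so (A4) is automatic when $v_n\equiv1$.

\begin{defi}
A \emph{rule} is a sequence of measurable functions $\g_n=\g_n(X_1,\dots,X_{n-1})$ with values in $[0,1]$, used in (\ref{algo}) at all points $x$. It is \emph{consistent} if, whenever the observations have a density $g\in\mathcal D$, $f_n(x)\to g(x)$ in probability for every $x$.
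\end{defi}

The rule $(\g_n^*)$ is consistent. For $\theta>0$, we call a level $t\ne0$ \emph{admissible} if it lies in the range of $\Lambda_\theta'$. This means $t>-\theta$ when $v_n\equiv1$, and is no restriction when $v_n\to\infty$.

\subsection{Pointwise deviations}

\begin{theor}[Small stepsizes]\label{th:small}
Let $\theta=f(x)>0$. Consider a consistent rule with $\g_n\le\bar\g_n$, where $(\bar\g_n)$ is deterministic, $\bar\g_n\to0$ and $\sum_{k\le n}\bar\g_k=o(\nu_n)$. For every admissible $t$, with sign $\sigma$,
\[
\liminf_{n\to\infty}\nu_n^{-1}\log\PP\big[\sigma v_n(f_n(x)-f(x))\ge|t|\big]\ge-J_\theta(t).
\]
\end{theor}

When $v_n\equiv1$ the condition holds if $\bar\g_n=o(h_n^d)$. For $(\bar\g_n)\in\mathcal{GS}(-\alpha)$ with $0<\alpha<1$, it is the condition $\bar\g_nv_n^2/h_n^d\to0$ of Assumption (M4) in Slaoui (2013).

\begin{theor}[Large stepsizes]\label{th:large}
Let $v_n\equiv1$ and $S=\mathrm{Leb}\{K>0\}$. Fix $x\in\R^d$ and $\delta>0$.
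\begin{enumerate}
\item If $f(x)>\delta$, every consistent rule satisfies
\[
\liminf_{n\to\infty}H_n^{-1}\log\PP\big[|f_n(x)-f(x)|\ge\delta\big]\ge-f(x)S .
\]
\item Let $\bar\g_n\in[0,1]$ satisfy $\bar\g_n\to0$ and $\bar\g_n/h_n^d\to\kappa\in(0,\infty]$. There is a consistent rule with $\g_n\le\bar\g_n$ such that, for every $f\in\mathcal D$ with $f(x)>\delta$,
\[
\limsup_{n\to\infty}H_n^{-1}\log\PP\big[|f_n(x)-f(x)|\ge\delta\big]\le
\begin{cases}-f(x)S&\text{if }\kappa=\infty,\\[2pt] -\dfrac{\kappa\delta}{2(f(x)+\kappa\|K\|_\infty)}&\text{if }\kappa<\infty.\end{cases}
\]
\end{enumerate}
\end{theor}

Since $J_\theta(\delta)\le\delta^2/(2\theta\int K^2)$, Part 2 improves on (\ref{known}) for every $\kappa>0$ when $\delta$ is small. The rule depends on $x$ and $\delta$, but not on $f$.

\subsection{Uniform deviations}

\begin{theor}[Arbitrary stepsizes]\label{th:unif}
Let $U$ be open, with $\theta=\|f\|_U>0$, and let $\delta>0$. Every consistent rule has the following properties.
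\begin{enumerate}
\item If $v_n\to\infty$, or if $v_n\equiv1$ and $\delta<\theta$, then
\[
\liminf_{n\to\infty}\nu_n^{-1}\log\PP\Big[\inf_Uv_n(f_n-f)\le-\delta\Big]\ge-J_\theta(-\delta).
\]
\item If $v_n\equiv1$ and $\PP[X_1\in U]=1$, then
\[
\liminf_{n\to\infty}H_n^{-1}\log\PP\Big[\sup_U(f_n-f)\ge\delta\Big]\ge-J_\theta(\delta).
\]
\end{enumerate}
\end{theor}

\begin{coro}[Optimality of the Deheuvels estimator]\label{cor}
Let $U$ be bounded and open, with $\theta=\|f\|_U>0$. Assume that $v_n\to\infty$ or that $\PP[X_1\in U]=1$. For every consistent rule and every $\delta>0$,
\[
\liminf_{n\to\infty}\nu_n^{-1}\log\PP\big[v_n\|f_n-f\|_U\ge\delta\big]\ge
\lim_{n\to\infty}\nu_n^{-1}\log\PP\big[v_n\|f_n^*-f\|_U\ge\delta\big]=-J_\theta(\delta).
\]
\end{coro}

Theorem \ref{th:unif} also covers unbounded sets such as $\R^d$. For these, the exponent of $f_n^*$ is given under tail conditions on $f$ by Corollary 1 of Slaoui (2013).

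\begin{theor}[Sets of probability less than one]\label{th:ex}
Let $v_n\equiv1$. Let $U$ be bounded and open with $\PP[X_1\in\overline U]<1$, and let $0<\delta<\theta=\|f\|_U$. There is a consistent rule, depending on $U$, $\delta$ and $\theta$, such that
\[
\limsup_{n\to\infty}H_n^{-1}\log\PP\big[\|f_n-f\|_U\ge\delta\big]<-J_\theta(\delta).
\]
\end{theor}

\paragraph{Comment.} In the setting of Theorem \ref{th:ex}, the best exponent lies in $(J_\theta(\delta),J_\theta(-\delta)]$. The endpoints are equivalent as $\delta\to0$, but we do not determine the exact value. The rules in Theorems \ref{th:large} and \ref{th:ex} satisfy $\g_n=\g_n^*$ for all large $n$, almost surely. They use a pilot estimator with a larger bandwidth, and their role is to show how far the lower bounds extend.

\section{Proofs}

We write $v=v_n$, $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and
\[
\tau_k=h_k^d/v^2,\qquad\omega(z)=\min(z,z^2),\qquad\Pi_{i,k}=\prod_{l=i+1}^k(1-\g_l),\qquad w_{i,k}=\g_i\Pi_{i,k}.
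\]
For $m\le m'\le k$,
\begin{equation}\label{weights}
f_k=\Pi_{m,k}f_m+\sum_{i=m+1}^kw_{i,k}Z_i,\qquad\sum_{i=m+1}^{m'}w_{i,k}=\Pi_{m',k}-\Pi_{m,k}.
\end{equation}
The letters $c,C$ denote positive constants that do not depend on $n$ or $k$, and $n$ is always large. The support of $K$ lies in a ball $B(0,R)$. There is a constant $K_0$ such that $Z_k$, $f_{k-1}$ and $f_k$ take values in $[0,K_0h_k^{-d}]$, and $f_k$ has Lipschitz constant $O(h_k^{-d-1})=O(k^2)$. By Taylor's formula, $\|\E Z_k-f\|_\infty=O(h_k^2)$. By (A2) and (A4),
\begin{equation}\label{bias}
\sum_{k\le n}h_k^{d+4}\le n^{o(1)}(1+nh_n^{d+4})\le n^{-b+o(1)}\nu_n .
\end{equation}
A change of variables shows that, for fixed $s$ and uniformly in $y$, as $k,n\to\infty$,
\begin{equation}\label{mgf}
\tau_k^{-1}\log\E\exp\Big(\frac{s h_k^d}{v}\big(Z_k(y)-\E Z_k(y)\big)\Big)=\Lambda_{f(y)}(s)+o(1).
\end{equation}

Section \ref{s:prel} contains preliminary lemmas. Theorems \ref{th:small} and \ref{th:unif} are proved in Sections \ref{s:small}--\ref{s:up}, and Theorems \ref{th:large} and \ref{th:ex} in Sections \ref{s:constr}--\ref{s:ex}.

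\subsection{Preliminary lemmas}\label{s:prel}

The first lemma is the usual upper bound, as in Mokkadem et al. (2006) and Slaoui (2013).

\begin{lemma}\label{l:upper}
Let $U$ be bounded, with $\theta=\|f\|_U>0$. Let $I=I_n\subset\{1,\dots,n\}$ be deterministic, with $H(I):=\sum_{k\in I}h_k^d\ge cH_n$, and put $\bar f_I=\sum_{k\in I}h_k^dZ_k/H(I)$. For $t\ne0$ with sign $\sigma$,
\[
\limsup_{n\to\infty}\frac{v^2}{H(I)}\log\PP\Big[\sup_U\sigma v(\bar f_I-f)\ge|t|\Big]\le-J_\theta(t).
\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and (\ref{bias}) give $v\|\E\bar f_I-f\|_\infty\to0$. Replacing $U$ by an $n^{-3}$-net, which has $O(n^{3d})$ points, changes the supremum by $o(1)$. At each point of the net, apply Chernoff's inequality with (\ref{mgf}) and $\Lambda_{f(y)}\le\Lambda_\theta$. The result follows because $\log n=o(\nu_n)$.
\end{proof}

Until the end of Section \ref{s:up}, we fix a consistent rule and a point $x$ with $\theta=f(x)>0$, and we put $n_0=\lfloor n^{b/2}\rfloor$. Consistency is used only in the next lemma.

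\begin{lemma}\label{l:start}
For every $y>0$ there is $r>0$ such that each of the events $\{f_{n_0}\le y\text{ on }B(x,r)\}$ and $\{f_{n_0}(x)\ge y\}$ has probability at least $e^{-o(\nu_n)}$.
\end{lemma}

\begin{proof}
Multiply $f$ by a smooth positive function that is constant outside a small ball around $x$. In this way we obtain $g\in\mathcal D$ with $g(x)<y$, or with $g(x)>y$. The law of a finite sample from $g$ is absolutely continuous with respect to that of a sample from $f$. By consistency, for every large fixed $k_0$, both $\{f_{k_0}(x)<y\}$ and $\{f_{k_0}(x)>y\}$ therefore have positive probability under $f$.

Choose $r_1$ with $\PP[X_1\in B(x,2r_1)]\le1/2$, and take $k_0$ with $Rh_{k_0}\le r_1$. By continuity there is $r\le r_1$ such that $f_{k_0}\le y$ on $B(x,r)$ with positive probability. This inequality persists until time $n_0$ if $X_k\notin B(x,2r_1)$ for $k_0<k\le n_0$, which has probability at least $2^{-n_0}$. Likewise, $f_k(x)\ge y$ persists if $Z_k(x)\ge y$ for these $k$. For large $k_0$ this has probability at least $\prod_{k_0<k\le n_0}(ch_k^d)\ge e^{-Cn_0\log n}$.
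\end{proof}

\paragraph{Sites, and removal of the bias.} Let $M=\lfloor n^{ab/4}\rfloor$. Place \emph{sites} $x_1=x,x_2,\dots,x_M$ on a line, with spacing $3Rh_{n_0}$. Since $Mh_{n_0}\to0$, they converge uniformly to $x$, and $\theta_j:=f(x_j)\to\theta$. For each $k>n_0$, the \emph{windows} $W_{k,j}=B(x_j,Rh_k)$ are disjoint, and $Z_k(x_j)=0$ unless $X_k\in W_{k,j}$.

Let $\PP'$ be the product law obtained by multiplying the density of $X_k$ by a function $D_k$, for $n_0<k\le n$. Here $D_k=\theta_j/\E Z_k(x_j)$ on $W_{k,j}$, and outside the windows $D_k$ is the constant that makes the total mass one. Then
\[
\E'Z_k(x_j)=\theta_j .
\]
The windows have total probability $O(Mh_k^d)=o(1)$. We have $D_k=1+O(h_k^2)$ on them and $D_k=1+O(Mh_k^{d+2})$ elsewhere. Hence $\E D_k(X_k)^q\le1+C_qMh_k^{d+4}$ for each $q>1$. By H\"older's inequality and (\ref{bias}), $\PP'[E]\le\PP[E]^{1-1/q}e^{o(\nu_n)}$ for all $E\in\mathcal F_n$. Letting $q\to\infty$, we see that \emph{it suffices to prove a lower bound at speed $\nu_n$ under $\PP'$}. Also, (\ref{mgf}) holds under $\PP'$ at the sites, with right-hand side $\Lambda_\theta(s)+o(1)$.

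Given an admissible $t$ with sign $\sigma$, and $\eta>0$, put
\[
e_{k,j}=\frac{\sigma}{\eta}\big[v(f_k(x_j)-\theta_j)-t\big],\qquad
\zeta_{k,j}=\frac{\sigma}{\eta}\big[v(Z_k(x_j)-\theta_j)-t\big].
\]
Then $e_{k,j}=(1-\g_k)e_{k-1,j}+\g_k\zeta_{k,j}$, and the error at $x_j$ is beyond the level $t/v$ when $e_{k,j}\ge0$.

\begin{lemma}\label{l:step}
Let $\eps>0$. There are constants $p\ge3$, $z_0\in(0,1)$ and $C_1$, and a nondecreasing $C^2$ function $\phi$, equal to $u_+^p$ for $u\le1$ and constant on $[2,\infty)$, with the following properties. Let $n_0<k\le n$, $j\le M$, $\g\in[0,1]$ and $u>0$, and put $u'=(1-\g)u+\g\zeta_{k,j}$ and $z=v\g/h_k^d$.
\begin{enumerate}
\item $\E'(u')_+^p\ge(1-\g)^pu^p\exp\{-(J_\theta(t)+\eps)\tau_k\}$.
\item If $u\le2$ and $z\le z_0$, then
\begin{equation}\label{step}
\E'\phi(u')\ge\phi(u)\exp\{-(J_\theta(t)+2\eps)\tau_k-C_1h_k^d\,\omega(z)\}.
\end{equation}
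\item If $u\le2$, $t<0$ and $v\theta_j\ge|t|+2\eta$, then (\ref{step}) holds for all $\g\in[0,1]$.
\end{enumerate}
When $v_n\equiv1$, the same statements hold under $\PP$.
\end{lemma}

\begin{proof}
1. Choose $s$ with $\sigma(\Lambda_\theta'(s)-t)>0$ and $s\Lambda'_\theta(s)-\Lambda_\theta(s)<J_\theta(t)+\eps$. Let $L$ be proportional to $\exp(sh_k^dZ_k(x_j)/v)$, with $\E'L=1$. The functions of $s$ in (\ref{mgf}) are convex, so their derivatives converge too. This gives
\[
v\big(\E'[LZ_k(x_j)]-\E'Z_k(x_j)\big)\to\Lambda_\theta'(s)
\]
uniformly in $k$ and $j$, and hence $\E'[L\zeta_{k,j}]\ge0$. With $q=p/(p-1)$, H\"older's inequality yields
\[
(1-\g)^pu^p\le\big(\E'[L(u')_+]\big)^p\le\E'(u')_+^p\,(\E'L^q)^{p-1}.
\]
By (\ref{mgf}),
\[
(p-1)\log\E'L^q=\tau_k\Big[\frac{\Lambda_\theta(qs)-q\Lambda_\theta(s)}{q-1}+o(1)\Big].
\]
The fraction tends to $s\Lambda'_\theta(s)-\Lambda_\theta(s)$ as $p\to\infty$. We fix $p$ large, and then any $\phi$ of the stated form.

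2. We have $|\g\zeta_{k,j}|\le Cz$. If $z_0$ is small and $u\le1/2$, then $u'\le1$ and Part 1 applies to $\phi$. If $1/2<u\le2$, we use Taylor's formula, with $\E'(u'-u)=O(\g)$, $\E'(u'-u)^2=O(h_k^dz^2)$ and $\phi(u)\ge2^{-p}$. Since $\g$ and $h_k^dz^2$ are $o(1)$, in both cases
\[
\E'\phi(u')\ge\phi(u)\exp\{-(J_\theta(t)+\eps)\tau_k-C\g-Ch_k^dz^2\}.
\]
It remains to note that $C\g=Ch_k^dz/v\le\eps\tau_k+C^2h_k^dz^2/\eps$.

3. Let $z>z_0$. If $Z_k(x_j)=0$, then $\zeta_{k,j}\ge2$ and so $u'\ge u$. Thus $\E'\phi(u')\ge(1-Ch_k^d)\phi(u)$, which gives (\ref{step}) for $C_1$ large enough.

Under $\PP$ with $v_n\equiv1$ the proof is the same, because the bias is $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:small}}\label{s:small}

Take $\eta=1$. By Lemma \ref{l:start}, $e_{n_0,1}\ge1$ with probability at least $e^{-o(\nu_n)}$. Since $\g_k$ is $\mathcal F_{k-1}$-measurable, Part 1 of Lemma \ref{l:step} applies conditionally at each step. Hence
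\[
\E'(e_{n,1})_+^p\ge e^{-o(\nu_n)}e^{-(J_\theta(t)+\eps)\nu_n}\prod_{k=n_0+1}^n(1-\bar\g_k)^p=e^{-(J_\theta(t)+\eps+o(1))\nu_n}.
\]
As $|e_{n,1}|\le Cn^2$, the same lower bound holds for $\PP'[e_{n,1}>0]$. Let $\eps\to0$.\qed

\subsection{Proof of Part 1 of Theorem \ref{th:unif}}

We first show that, however the stepsizes are chosen, concentrated weights produce a deep negative error at some site. For $s\ge0$ and $k>n_0$, put
\[
\lambda_{k,j}(s)=\log\E'\exp\{-s(Z_k(x_j)-\theta_j)\}.
\]
Then $\lambda_{k,j}(0)=0$ and $0\le\lambda_{k,j}'\le\theta_j$. Moreover, for some constants $c_0,C_0>0$,
\begin{equation}\label{lam}
c_0h_k^d\,\omega(s/h_k^d)\le\lambda_{k,j}(s)\le C_0h_k^d\,\omega(s/h_k^d),\qquad\lambda_{k,j}(s)\ge s\theta_j-C_0h_k^d .
\end{equation}
To see this, write $Z=Z_k(x_j)$, $Y=1-e^{-sZ}$ and $\Omega=h_k^d\omega(s/h_k^d)$. We have $\E'Y\le\PP'[Z>0]\le Ch_k^d$ and $\E'Y^2\le C\Omega$, and therefore $(\E'Y)^2\le Ch_k^d\Omega$. Also
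\[
\lambda_{k,j}(s)=\E'[e^{-sZ}-1+sZ]+O\big((\E'Y)^2\big).
\]
The first term is of exact order $\Omega$, because $e^{-z}-1+z\asymp\omega(z)$. The last inequality in (\ref{lam}) follows from $\E'e^{-sZ}\ge\PP'[Z=0]$.

\begin{lemma}\label{l:hole}
Let $(X_k^\circ)_{n_0<k\le n}$ be adapted to a filtration $(\mathcal G_k)$. Assume that $X_k^\circ$ is independent of $\mathcal G_{k-1}$ and has the law of $X_k$ under $\PP'$, and define $Z_k^\circ$ from $X_k^\circ$ as in (\ref{algo}). Let $\g_k\in[0,1]$ be $\mathcal G_{k-1}$-measurable. Fix $L>2$ and a deterministic $\beta=\beta_n\in[1,n]$. With probability tending to one, uniformly in the stepsizes, the following implication holds for all $k\in(n_0,n]$:
\[
\min_j\sum_{i=n_0+1}^k\lambda_{i,j}(\beta w_{i,k})\ge L\quad\Longrightarrow\quad
\min_j\ \beta\sum_{i=n_0+1}^kw_{i,k}\big(Z_i^\circ(x_j)-\theta_j\big)\le2-L .
\]
\end{lemma}

\begin{proof}
\emph{Predictable weights.} Let $(s_i)$ be nonnegative and predictable, with
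\begin{equation}\label{budget}
\sum_ih_i^d\,\omega(s_i/h_i^d)\le L/c_0 .
\end{equation}
Consider the martingales
\[
\mathcal E_{k,j}=\exp\Big\{-\sum_{i=n_0+1}^k\big[s_i(Z_i^\circ(x_j)-\theta_j)+\lambda_{i,j}(s_i)\big]\Big\}.
\]
We claim that, outside an event of probability $O(n^{-7})$,
\begin{equation}\label{claim}
\max_j\mathcal E_{k,j}\ge1/2\quad\text{for all }k .
\end{equation}
Let $q\ge1$. By (\ref{lam}) and (\ref{budget}), $\mathcal E_{k,j}^q$ is at most $e^{C_0q^2L/c_0}$ times the martingale built from $(qs_i)$. The maximal inequality then shows that $\max_{k,j}\mathcal E_{k,j}>M^{1/4}$ has probability $O(M^{1-q/4})$. This is $O(n^{-7})$ for large $q$.

Stop at the first time at which some $\mathcal E_{k,j}$ exceeds $M^{1/4}$. The martingale $M-\sum_j\mathcal E_{k,j}$ starts from $0$ and has increments $V_k-\E[V_k|\mathcal G_{k-1}]$, where
\[
V_k=\sum_j\frac{\mathcal E_{k-1,j}\,Y_{k,j}}{1-\E[Y_{k,j}|\mathcal G_{k-1}]},\qquad Y_{k,j}=1-e^{-s_kZ_k^\circ(x_j)} .
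\]
At most one $Y_{k,j}$ is nonzero, since the windows are disjoint. Hence $0\le V_k\le2M^{1/4}$ up to the stopping time, and by (\ref{budget}) the conditional variances add up to at most $CM^{3/2}$. Freedman's (1975) inequality states that a martingale started from $0$, with increments bounded by $\varrho$ and total conditional variance at most $\Sigma$, reaches $y>0$ with probability at most $\exp\{-y^2/(2\Sigma+2\varrho y)\}$. For $y=M/2$ this is at most $e^{-c\sqrt M}$, and (\ref{claim}) follows.

\emph{The weights $w_{i,k}$.} These are not predictable, so we use a union bound. For $m\in(n_0,n]$ and $\mu\in n^{-4}\mathbb Z\cap[0,n]$, let $s_i=\mu\g_i/\Pi_{m,i}$ if $i\ge m$ and $\Pi_{m,i}>0$, and $s_i=0$ otherwise. Replace $s_i$ by $0$ from the first index at which (\ref{budget}) would fail. This gives $O(n^6)$ predictable sequences, so (\ref{claim}) holds for all of them with probability $1-O(1/n)$. We work on this event.

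Let $k$ satisfy the hypothesis of the implication, and let $m>n_0$ be the least index with $\Pi_{m,k}\ge n^{-3}$. By (\ref{weights}), the indices $n_0<i<m$ have total weight at most $n^{-3}$. They therefore contribute $o(1)$ to both expressions in the lemma. Put
\[
G(\mu)=\min_j\sum_{i=m}^k\lambda_{i,j}(\mu w_{i,k}/\Pi_{m,k}),
\]
and note that $w_{i,k}/\Pi_{m,k}=\g_i/\Pi_{m,i}$. The function $G$ is nondecreasing and $Cn^3$-Lipschitz, with $G(0)=0$ and $G(\beta\Pi_{m,k})\ge L-o(1)$. So there is a grid point $0<\mu\le\beta\Pi_{m,k}$ with $L-1\le G(\mu)\le L$. By (\ref{lam}), the corresponding sequence $(s_i)$ is not truncated up to time $k$. By (\ref{claim}), for some $j$,
\[
\frac{\mu}{\Pi_{m,k}}\sum_{i=m}^kw_{i,k}\big(Z_i^\circ(x_j)-\theta_j\big)\le\log2+1-L<0 .
\]
The inequality remains true when $\mu/\Pi_{m,k}$ is replaced by $\beta$. Since $\log2<1$, the lemma follows.
\end{proof}

We now prove Part 1. By continuity of $J_\theta(-\delta)$ in $\theta$, it suffices to prove the bound with $\theta=f(x)$, for $x\in U$ such that $f(x)>0$ and $-\delta$ is admissible. For large $n$ all sites lie in $U$. Fix $\eps>0$, and take $t=-\delta$ and $D=\delta+2\eta$. If $v_n\equiv1$, choose $\eta>0$ and $\pi\in(0,1/2]$ so that $(1-\pi)\theta>D$. If $v_n\to\infty$, take $\eta=\pi=1/2$.

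By Lemma \ref{l:start}, with probability at least $e^{-o(\nu_n)}$ we have $v(f_{n_0}(x_j)-\theta_j)\le-D$, that is $e_{n_0,j}\ge2$, for all $j$. We condition on a value of $(X_1,\dots,X_{n_0})$ in this event. All estimates below are uniform in this value.

\paragraph{Step 1: guarded and unguarded times.} Put $A=(D+2)/(c_0\pi^2)$ and $T=C_1A/\eps$. Cut $(n_0,n]$ into consecutive blocks on which $\sum\tau_k\in[T,T+1]$, the last one being possibly shorter. There are at most $1+\nu_n/T$ blocks. Let $\Delta_k=h_k^d\omega(v\g_k/h_k^d)$. A time $k$ in the block $(m,m']$ is called \emph{guarded} if $\sum_{m<i\le k}\Delta_i\le A$. This is an $\mathcal F_{k-1}$-measurable property, and
\begin{equation}\label{guard}
C_1\sum_{k\text{ guarded}}\Delta_k\le\eps\nu_n+C_1A .
\end{equation}
We claim that there is a constant $B\ge1$ such that, at every unguarded time $k\in(m,m']$ and for all $j$,
\begin{equation}\label{unguard}
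\sum_{m<i\le k}\lambda_{i,j}(Bvw_{i,k})\ge BD+2 .
\end{equation}
If $\Pi_{m,k}\ge\pi$, then $w_{i,k}\ge\pi\g_i$, and by (\ref{lam}) the sum is at least $c_0B\pi^2A=B(D+2)$. Otherwise $\sum_{m<i\le k}w_{i,k}>1-\pi$, and there are two cases.
\begin{itemize}
\item If $v_n\equiv1$, the last inequality of (\ref{lam}) bounds the sum below by $B(1-\pi)\theta_j-C_0(T+1)$.
\item If $v_n\to\infty$, we use $\omega(z)\ge yz-y^2$, valid for $0\le y\le1$. Taking $y=y_0/v$ with $y_0=2(D+1)/c_0$ bounds the sum below by $B(D+1)-c_0y_0^2(T+1)$.
\end{itemize}
In both cases (\ref{unguard}) holds for large $B$.

\paragraph{Step 2: a new law.} We construct the observations, together with an active site $j_k$ and a number $u_k\in(0,2]$, starting from $j_{n_0}=1$ and $u_{n_0}=2$. At time $k$, draw an independent proposal $X_k^\circ$ with the law of $X_k$ under $\PP'$.

If $k$ is unguarded, set $X_k=X_k^\circ$ and $u_k=2$, and let $j_k$ be the first index maximizing $e_{k,j}$.

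If $k$ is guarded, keep $j_k=j_{k-1}=:j$. Let $\Phi(y)$ be the value of $\phi((1-\g_k)u_{k-1}+\g_k\zeta_{k,j})$ when $X_k=y$. Since $K\ge0$, the function $\Phi$ takes its maximal value $\Phi_0\ge\phi(u_{k-1})>0$ everywhere outside $W_{k,j}$. Put $\ell=\Phi/\Phi_0$. With probability $\ell(X_k^\circ)$ set $X_k=X_k^\circ$. Otherwise draw $X_k$ from its law under $\PP'$ conditioned on the complement $O_k$ of all the windows. Finally set
\[
u_k=\min\{2,\ (1-\g_k)u_{k-1}+\g_k\zeta_{k,j}\}.
\]
Almost surely $\phi(u_k)=\Phi(X_k)>0$, so $u_k>0$. The quantities $\g_k$, $j_k$ and $u_k$ are functions of the observations alone. Let $\QQ$ be the law of the observations.

\paragraph{Step 3: the deviation is typical under $\QQ$.} By construction $Z_k(x_j)\le Z_k^\circ(x_j)$ for all $k$ and $j$. Since $f_{n_0}(x_j)\le\theta_j$, (\ref{weights}) gives
\[
f_k(x_j)-\theta_j\le\sum_{i=n_0+1}^kw_{i,k}\big(Z_i^\circ(x_j)-\theta_j\big).
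\]
Apply Lemma \ref{l:hole} in the filtration of the construction, with $\beta=Bv$ and $L=BD+2$. In view of (\ref{unguard}), with probability tending to one we have $\min_jv(f_k(x_j)-\theta_j)\le-D$ at all unguarded times. At these times, therefore, $e_{k,j_k}\ge2=u_k$. The inequality $e_{k,j_k}\ge u_k$ holds at time $n_0$ and is preserved at guarded times. Hence the event $E=\{\max_je_{n,j}>0\}$ satisfies $\QQ[E]\to1$.

\paragraph{Step 4: the entropy of $\QQ$.} Let $\psi(y)=y\log y-y+1$. We have $\psi(y)\ge(1-y)^2/2$ for $0\le y\le1$, and the reverse inequality for $y\ge1$. At a guarded time, and conditionally on the past, put $\rho=\E'(1-\ell)$. The density of $X_k$ under $\QQ$ with respect to $\PP'$ is $\ell+\rho\mathbf 1_{O_k}/\PP'[O_k]$. Since $\ell=1$ on $O_k$ and $\PP'[O_k]\ge1/2$, its relative entropy is at most $\E'\psi(\ell)+\rho^2$. By the Cauchy--Schwarz inequality,
\[
\rho^2\le\PP'[W_{k,j}]\,\E'(1-\ell)^2\le Ch_{n_0}^d\,\E'\psi(\ell).
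\]
Moreover, by Part 3 of Lemma \ref{l:step},
\begin{align*}
\E'\psi(\ell)&\le\E'[\ell\log\ell]-\log(1-\rho)=\E_\QQ\log\frac{\Phi(X_k)}{\E'\Phi}\\
&\le\E_\QQ\log\frac{\phi(u_k)}{\phi(u_{k-1})}+(J_\theta(-\delta)+2\eps)\tau_k+C_1\Delta_k .
\end{align*}
Unguarded times contribute no entropy. Each maximal run of guarded times starts from $u=2$, where $\phi$ is maximal, so the terms $\log(\phi(u_k)/\phi(u_{k-1}))$ have a nonpositive sum over the run. The chain rule and (\ref{guard}) give
\[
\mathrm{KL}(\QQ\,|\,\PP')\le(J_\theta(-\delta)+3\eps+o(1))\nu_n .
\]
The standard inequality $\QQ[E]\log(1/\PP'[E])\le\mathrm{KL}(\QQ\,|\,\PP')+\log2$ now yields $\PP'[E]\ge e^{-(J_\theta(-\delta)+3\eps+o(1))\nu_n}$. On $E$ we have $\inf_Uv(f_n-f)\le-\delta$. It remains to remove the conditioning and to let $\eps\to0$.\qed

\subsection{Proof of Part 2 of Theorem \ref{th:unif} and of Corollary \ref{cor}}\label{s:up}

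Again it suffices to take $\theta=f(x)>0$ with $x\in U$. We work under $\PP$ at the single site $x$, and drop the index $j$. Apply Lemma \ref{l:step} with $t=\delta+\eps$ and $\eta=1$. By Lemma \ref{l:start}, we may condition on a value of $(X_1,\dots,X_{n_0})$ with $e_{n_0}\ge2$.

Choose $z_1\in(0,z_0]$ with $C_1z_1^2\le\eps$. Call step $k$ \emph{small} if $\g_k\le z_1h_k^d$, and \emph{large} otherwise. Start from $u_{n_0}=2$. Set $u_k=\min\{2,(1-\g_k)u_{k-1}+\g_k\zeta_k\}$ at small steps and $u_k=u_{k-1}$ at large steps. Define $\QQ$ by
\[
\frac{d\QQ}{d\PP}=\prod_{k=n_0+1}^n\frac{\phi(u_k)}{\E[\phi(u_k)|\mathcal F_{k-1}]},
\]
the product being $0$ as soon as some $u_k\le0$. By (\ref{step}), this density is at most $e^{(J_\theta(t)+3\eps)H_n}$. It is therefore enough to show that $\QQ[\sup_U(f_n-f)<\delta]\to0$.

Let $m_k$ be the sum of $w_{i,k}$ over the large steps $i\in(n_0,k]$. Then $m_k=(1-\g_k)m_{k-1}+\g_k\mathbf 1_{\{k\text{ large}\}}$. Since $\zeta_k\ge-\theta-t$ and $u_k\le2$, induction gives
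\[
e_k\ge u_k-(\theta+t+2)m_k .
\]
Suppose that $\sup_U(f_n-f)<\delta$. Then $e_n<-\eps$, while $u_n>0$ under $\QQ$. Hence $m_n>2\alpha$, where $2\alpha=\eps/(\theta+t+2)$. By (\ref{weights}), the indices $i$ with $\Pi_{i,n}<\alpha$ have total weight less than $\alpha$. The set $I$ of large steps with $\Pi_{i,n}\ge\alpha$ thus has weight greater than $\alpha$.

All the observations $X_i$, $i\in I$, lie in $U$ almost surely, so $f_n(X_i)\le C_2:=\|f\|_\infty+\delta$. As $K\ge0$, it follows that
\[
\alpha z_1h_i^d\le w_{i,n}\le C_2h_i^d/K(0)\qquad(i\in I).
\]
Cover $(n_0,n]$ by $O(\log n)$ intervals $(N,2N]$ with $N=2^ln_0$. By the upper bound on the weights, one of them contains at least $r_N=\lceil h_N^{-d}/\log^2n\rceil$ elements of $I$. These elements are consecutive among the large steps.

Partition $\R^d$ into cubes of side $c_1h_N$. Choose $c_1$ so small that $K((y-y')/h_i)\ge K(0)/2$ whenever $y,y'$ lie in the same cube and $i\le2N$. Fix an integer $q$ with $q\alpha z_1K(0)/2>C_2$. By the lower bound on the weights, no cube contains $q$ of our $r_N$ observations.

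We show that this is unlikely. Whether step $k$ is large is determined by $\mathcal F_{k-1}$, and at a large step the conditional density of $X_k$ under $\QQ$ is $f$. The observations made at the successive large steps, completed by independent ones after time $n$, therefore form an independent sequence with density $f$. Consider $r_N$ given terms of this sequence. Near $x$ there are at least $ch_N^{-d}$ cubes with probability of exact order $h_N^d$. Each of them receives at least $q$ of the terms with probability at least $c(\log n)^{-2q}$. Multinomial counts $(N_l)$ satisfy $\PP[N_l<q\text{ for all }l]\le\prod_l\PP[N_l<q]$ (Mallows, 1968). A union bound over $N$ and over the position of the first term gives
\[
\QQ\Big[\sup_U(f_n-f)<\delta\Big]\le Cn\log n\,\exp\{-ch_{n_0}^{-d}(\log n)^{-2q}\}\to0 .
\]
Letting $\eps\to0$ proves Part 2.

Since $K\ge0$, we have $\Lambda_\theta(-s)\le\Lambda_\theta(s)$ for $s>0$. Hence $J_\theta(-\delta)\ge J_\theta(\delta)$, with equality if $v_n\to\infty$ and strict inequality if $v_n\equiv1$. Corollary \ref{cor} now follows from Theorem \ref{th:unif}, which applies in particular to $f_n^*$, and from Lemma \ref{l:upper} with $I=\{1,\dots,n\}$.\qed

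\subsection{Construction of consistent rules}\label{s:constr}

From now on $v_n\equiv1$. Let $F$ be compact, let $0<\eps<\delta/4$, and let $\bar\g_k\in[0,1]$ satisfy $\liminf\bar\g_k/h_k^d>0$. A \emph{search procedure} prescribes a stepsize $\g_k\le\bar\g_k$ as a function of $k$ and $f_{k-1}$. Let $p_f(m,n)$ be the supremum, over the possible values of $f_m$, of the probability that the procedure run from time $m$ gives
\[
\|f_k-f\|_F>\delta-4\eps\quad\text{for all }m\le k\le n .
\]
This quantity is nondecreasing in $m$. The next lemma turns a search procedure into a consistent rule with the same exponent.

\begin{lemma}\label{l:rule}
Assume that $p_f(m,n)\to0$ as $n\to\infty$, for every $m$ and every $f\in\mathcal D$. Then there is a consistent rule with $\g_k\le\bar\g_k$ such that, for every $f\in\mathcal D$, almost surely $\g_k=\g_k^*$ for large $k$, and such that for every $\alpha\in(0,1)$ and $A>0$,
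\[
\PP\big[\|f_n-f\|_F\ge\delta\big]\le p_f(\lceil\alpha n\rceil,n)+O(e^{-AH_n}).
\]
\end{lemma}

\begin{proof}
Let $\hat f_k$ be the estimator (\ref{algo}) with stepsize $1/k$ and bandwidth $\sqrt{h_k}$. Its bias is polynomially small. Bernstein's inequality on a $k^{-3}$-net of $F$ shows that
\begin{equation}\label{pilot}
\|\hat f_k-f\|_F\le(\log k)^{-3}
\end{equation}
fails with probability at most $C\exp\{-ckh_k^{d/2}(\log k)^{-6}\}$. Note that $kh_k^{d/2}(\log k)^{-6}/H_k\to\infty$.

\emph{The rule.} Put $r=\delta-2\eps>2\eps$, $\eps_k=\eps(1-1/\log(k+2))$ and $s_k=1/(2+\log k)$. The rule has two modes, and starts in the first.
\begin{itemize}
\item In \emph{search mode} it follows the search procedure. If after step $k$ we have $\|f_k-\hat f_k\|_F\le\delta-3\eps$, it stores the function $g=\hat f_k$ and passes to hold mode.
\item In \emph{hold mode} it uses
\[
\g_k=\min\{\g_k^*,\ \bar\g_k,\ s_kh_k^dG_{k-1}/K_0\},\qquad G_k=r-\|f_k-g\|_F .
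\]
If after step $k$ we have $\|\hat f_k-g\|_F>\eps_k$, it returns to search mode.
\end{itemize}
On entering hold mode we have $G_k\ge\eps$. A step in hold mode moves $f_k$ by at most $G_{k-1}/2$, so $G_k$ stays positive.

\emph{The deviation bound.} Let $k$ be large and $k'=\lfloor k/2\rfloor$, and suppose that (\ref{pilot}) holds on $[k',k]$. We claim that there is no return to search mode at time $k$. If $g$ was stored at time $k'$ or later, then $\|\hat f_k-g\|_F\le2(\log k')^{-3}\le\eps_k$. If it was stored earlier, then it passed the test at time $k'$, and
\[
\|\hat f_k-g\|_F\le\eps_{k'}+2(\log k')^{-3}\le\eps_k,
\]
because $\eps_k-\eps_{k'}$ is of order $(\log k)^{-2}$.

Now assume that (\ref{pilot}) holds on $[\alpha n/3,n]$. If the rule is in hold mode after step $n$, then $\|f_n-f\|_F<r+\eps+(\log n)^{-3}<\delta$. Otherwise, by the claim, it has been searching without success throughout $[\alpha n,n]$. Then $\|f_k-f\|_F>\delta-4\eps$ on this interval, and the stated bound follows.

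\emph{Consistency.} Almost surely (\ref{pilot}) holds for all large $k$, so there are finitely many returns to search mode. By hypothesis, no search lasts forever. Thus the rule enters hold mode for good at some time $m$, and then $\|g-f\|_F\le\eps$. It is therefore enough to fix $m$, to condition on an outcome up to time $m$ for which hold mode is entered with $\|g-f\|_F\le\eps$, and to study the recursion kept in hold mode forever.

For $y\in F$ put $G_k^\pm(y)=r\pm(g(y)-f_k(y))\in[G_k,2r]$. Write $G=G_{k-1}^\pm(y)$ and $\xi=G_k^\pm(y)-G$. For large $k$,
\[
|\xi|\le G/2,\qquad\E[\xi|\mathcal F_{k-1}]\ge\g_k(\eps-G),\qquad\E[\xi^2|\mathcal F_{k-1}]\le C\g_k^2h_k^{-d}\le C\g_ks_kG .
\]
For fixed $p\ge1$ and large $k$, Taylor's formula then gives
\[
\E[(G+\xi)^{-p}|\mathcal F_{k-1}]\le G^{-p}-p\g_kG^{-p-1}(\eps-G-C_ps_k)\le G^{-p}+C_p' .
\]
The last inequality is seen by considering separately $G\le\eps/2$ and $G>\eps/2$. So $\E\,G_k^\pm(y)^{-p}=O(k)$, uniformly in $y\in F$.

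Fix $0<\beta<1-ad$ and take $p$ large. Markov's inequality on a $k^{-4}$-net of $F$ and the Borel--Cantelli lemma show that $G_k\ge k^{-\beta}$ for all large $k$. Since $s_kk^{-\beta}H_k\to\infty$, it follows that $\g_k=\g_k^*$ for all large $k$. From then on $H_k(f_k-f_k^*)$ does not depend on $k$, so the rule is consistent.
\end{proof}

\subsection{Proof of Theorem \ref{th:large}}

Put $\theta=f(x)$. By Lemma \ref{l:start}, $f_{n_0}(x)\le\theta-\delta$ with probability at least $e^{-o(H_n)}$. This inequality persists as long as $Z_k(x)=0$. Since $\PP[Z_k(x)>0]\sim\theta Sh_k^d$, Part 1 follows.

For Part 2, take $F=\{x\}$, $\eps=\delta/8$ and the search procedure $\g_k=\bar\g_k$. Let $f\in\mathcal D$ be arbitrary. Say that $f_k(x)$ is \emph{high} if it exceeds $\theta+\delta/2$, and \emph{low} if it is less than $\theta-\delta/2$. For large $k$, a high value is followed by a value above $\theta$, because $f_k\ge(1-\bar\g_k)f_{k-1}$. An unsuccessful search thus consists of a low stretch followed by a high stretch, either of which may be empty.

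After a high value, $V_k=f_k(x)-\theta$ is positive and
\[
\E[V_k|\mathcal F_{k-1}]\le\big(1-(1-o(1))\bar\g_k\big)V_{k-1}.
\]
Since $\delta/2<V_k\le Cn$ during a high stretch, its conditional probability is at most $Cn\exp\{-(1-o(1))\sum\bar\g_k\}$, where the sum runs over its steps.

A low stretch is possible only if $\theta>\delta/2$. If $\kappa=\infty$, it ends as soon as $\bar\g_kZ_k(x)\ge\theta$, which has probability $(\theta S+o(1))h_k^d$ at each step. If $\kappa<\infty$, put $\theta'=\theta+\kappa\|K\|_\infty$ and $V_k=\theta'-f_k(x)$. After a low value, $V_k\ge0$ and
\[
\E[V_k|\mathcal F_{k-1}]\le V_{k-1}-(\delta/2-o(1))\bar\g_k\le\Big(1-\frac{\kappa\delta-o(1)}{2\theta'}h_k^d\Big)V_{k-1}.
\]
During a low stretch, $\delta/2<V_k\le\theta'$.

Let $\varrho=\theta S$ if $\kappa=\infty$, and $\varrho=\kappa\delta/(2\theta')$ otherwise. If $\theta>\delta/2$, then $\varrho\le\kappa$, and summing over the time at which the high stretch begins gives
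\[
p_f(\lceil\alpha n\rceil,n)\le Cn^2\exp\{-(\varrho-o(1))(H_n-H_{\lceil\alpha n\rceil})\}.
\]
If $\theta\le\delta/2$, the same holds with $\min(\kappa,1)$ in place of $\varrho$. Hence Lemma \ref{l:rule} applies. Since $H_{\lceil\alpha n\rceil}/H_n\to\alpha^{1-ad}$, letting $\alpha\to0$ proves Part 2.\qed

\subsection{Proof of Theorem \ref{th:ex}}\label{s:ex}

Observations outside $\overline U$ allow the recursion to reset the estimate to $0$ on $U$. It can then shrink the estimate slightly, which balances the two tails. Since $J_\theta(-\delta)>J_\theta(\delta)$, we can fix $0<\mu<\delta/\theta$ and $J'>J_\theta(\delta)$ such that
\begin{equation}\label{balance}
\min\{J_\theta((1+\mu)\delta'),\ J_\theta(\mu\theta-\delta')\}>J',\qquad\delta'=\delta-4\eps>\mu\theta,
\end{equation}
for all small $\eps\in(0,1)$.

Take $F=\overline U$ and $\bar\g_k=1$. Cut time into the blocks $(N_l,N_{l+1}]$, where $N_l=\lfloor(1+\eps)^l\rfloor$. During the first $\lfloor\eps(N_{l+1}-N_l)\rfloor$ steps of a block, the search procedure uses $\g_k=0$ if $f_{k-1}$ vanishes on $F$, and $\g_k=1$ otherwise. On the remaining part $I$ of the block, it uses
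\[
\g_k=\frac{h_k^d}{\mu_lH(I)+\sum_{i\in I,\,i\le k}h_i^d},\qquad
\mu_l=\begin{cases}0&\text{if $l$ is a square,}\\ \mu&\text{otherwise.}\end{cases}
\]
If $l$ is a square, the estimate at the end of the block is $\bar f_I$. Under any density of $\mathcal D$, Lemma \ref{l:upper} (applied to a large ball) shows that $\bar f_I$ converges to that density in probability, uniformly on $F$. So the hypothesis of Lemma \ref{l:rule} holds.

We return to the given $f$, and consider a block contained in $[\alpha n+1,n]$ whose index is not a square. Since $\PP[X_1\notin F]>0$, each step with $\g_k=1$ makes the estimate vanish on $F$ with probability at least $c$. So, except with conditional probability $e^{-cn}$, the estimate vanishes on $F$ when $I$ begins. It then equals $\bar f_I/(1+\mu)$ on $F$ at the end of the block. If its error exceeds $\delta'$, then
\[
\sup_F(\bar f_I-f)\ge(1+\mu)\delta'\qquad\text{or}\qquad\inf_F(\bar f_I-f)\le\mu\theta-\delta' .
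\]
By Lemma \ref{l:upper} and (\ref{balance}), the block is unsuccessful with conditional probability at most $e^{-J'H(I)}$.

The number of blocks meeting $[\alpha n,n]$ is bounded in $n$, so for large $n$ at most one of them has a square index. We discard this block, the incomplete blocks at both ends, and the initial parts of the other blocks. This removes $O(\eps)H_n$ from the sum of the $h_k^d$, with a constant independent of $\eps$ and $\alpha$. Hence
\[
\limsup_{n\to\infty}H_n^{-1}\log p_f(\lceil\alpha n\rceil,n)\le-J'\big(1-\alpha^{1-ad}-O(\eps)\big).
\]
For small $\eps$ and $\alpha$ the right-hand side is less than $-J_\theta(\delta)$, and Lemma \ref{l:rule} concludes the proof.\qed

\end{document}
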